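# Exact and Horizon-Optimal Bounds for Prediction from Perturbed Behaviors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace predictor forecasts the output of a linear time-invariant (LTI) system from an estimate of its space of trajectories. Jin and Coulson bounded its error in terms of the chordal distance between the estimate and the true space. For observable systems, exact past data and estimates of the correct dimension, we determine the set of all predictions produced by a chordal ball. Below an explicit critical radius this set is an ellipsoid and the worst-case error has a closed form. From that radius on, the worst-case error is infinite. For controllable and observable systems of known order, a fixed past window and long horizons $T$, we then construct a predictor whose sensitivity has the best possible order in $T$, in a local minimax sense. It gains a factor of order $\sqrt T$ over the subspace predictor when the spectral radius is at most one, and an exponential factor otherwise. Its bound persists when the dimension of the estimate is wrong by a small fixed fraction of $T$.

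## I. Introduction

Many data-driven control methods describe a plant by its trajectories. Over a finite horizon, the trajectories of an LTI system fill a subspace, the restricted behavior. The subspace predictor [1] completes a measured past and a planned input to an element of this subspace. When only an estimate of the subspace is available, as in online tracking [2], its quality is measured by principal angles [3], [4]. One then needs to know what these angles imply for the forecast.

The closest earlier work is that of Jin and Coulson [5]. They prove a local Lipschitz bound in the chordal distance, with a constant that depends on the state-space realization, and they leave estimates of the wrong dimension open. Bounds in terms of noise in the data matrix appear in [6]. De Persis and Tesi [7] bound the error of template-based prediction for autonomous systems, partly through a subspace gap. The soft projectors of [8] admit error bounds that do not involve the system order, under additive data noise. In [9], a least-squares cost built from the orthogonal projector is maximized over a chordal ball. The statistical efficiency of iterated and direct predictors is compared in [10]. To our knowledge, neither the exact worst case of the subspace predictor nor the best sensitivity achievable by any predictor was known.

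We address both questions. Theorem 1 replaces [5, Theorem 1] by an exact, realization-free result that holds on the largest possible ball. Theorem 2 shows that, for minimal systems and long horizons, a predictor exploiting time invariance does better than this exact worst case. It comes with a matching lower bound and covers estimates of the wrong dimension. Theorem 3 is a data-dependent version of Theorem 1.

Section II states the problem. Section III gives the results and their proofs. Section IV works out an example.

*Notation:* The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $M^\dagger$ is the pseudoinverse. A subspace $\mathbf V$ has an orthonormal basis $V$ and projectors $P_{\mathbf V}=VV^\top$ and $Q_{\mathbf V}=I-P_{\mathbf V}$. The directed gap is $\operatorname{gap}(\mathbf V,\mathbf W)=\|Q_{\mathbf W}P_{\mathbf V}\|$. For $\dim\mathbf V\le\dim\mathbf W$, the chordal distance is
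$$d(\mathbf V,\mathbf W)=d(\mathbf W,\mathbf V)=\|Q_{\mathbf W}P_{\mathbf V}\|_F=\Big(\sum_i\sin^2\theta_i\Big)^{1/2},$$
where the $\theta_i$ are the principal angles. For unequal dimensions this is the extension of Ye and Lim [11], which vanishes on nested subspaces. Expanding the trace gives
$$\|P_{\mathbf V}-P_{\mathbf W}\|_F^2=2d(\mathbf V,\mathbf W)^2+|\dim\mathbf V-\dim\mathbf W|.\tag{1}$$
For equal dimensions, the gap is symmetric, equals $\|P_{\mathbf V}-P_{\mathbf W}\|$, and is at most $d$.

## II. Problem Statement

Throughout, the system
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)\tag{2}$$
is observable and has $n\ge1$ states, $m$ inputs and $p$ outputs. It is *minimal* if it is also controllable. Let $\mathcal B_k$ be the space of its input-output trajectories of length $k$. For $k\ge n$ this space has dimension $mk+n$.

Fix a past window $T_{\rm ini}\ge n$ and a prediction horizon $T\ge1$. Put $L=T_{\rm ini}+T$ and $\mathbf U=\mathcal B_L$. We write a signal of length $L$ as $(b,y)$, where $y\in\mathbb R^{pT}$ holds the future outputs and the *query* $b=(u_{\rm ini},u,y_{\rm ini})$ holds the rest. A query is *admissible* if $(u_{\rm ini},y_{\rm ini})\in\mathcal B_{T_{\rm ini}}$. Let $\mathbf Y$ be the subspace of all vectors $(0,y)$.

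**Definition 1.** Split an orthonormal basis of $\mathbf V\subseteq\mathbb R^{(m+p)L}$ into its query rows $M_V$ and its remaining rows $V_y$. The *subspace predictor* and the *margin* of $\mathbf V$ are
$$\mathcal S(\mathbf V,b)=V_yM_V^\dagger b,\qquad \sigma(\mathbf V)=\min_{\|g\|=1}\|M_Vg\|.\tag{3}$$

Neither depends on the choice of orthonormal basis. Observability gives $\sigma:=\sigma(\mathbf U)>0$, and $\mathcal S(\mathbf U,b)$ is the true response to an admissible query.

Let $\Phi_k$ map the initial state and the inputs to the trajectory of length $k$, and put $\gamma=\min\{1,\sigma_{\min}(\Phi_{T_{\rm ini}})\}/\|\Phi_L\|$. Then $\gamma\le\sigma$ by [5, Lemma 2]. For admissible $b$, $\dim\hat{\mathbf U}=\dim\mathbf U$ and $d(\hat{\mathbf U},\mathbf U)\le\gamma/(2\sqrt2)$, the main theorem of [5] states that
$$\|\mathcal S(\hat{\mathbf U},b)-\mathcal S(\mathbf U,b)\|\le\Big(\frac{2(1+\sqrt5)}{\gamma^2}+\frac1\gamma\Big)\sqrt2\,d(\hat{\mathbf U},\mathbf U)\,\|b\|.\tag{4}$$

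**Problem 1.** Which predictions can $\mathcal S$ return when $d(\hat{\mathbf U},\mathbf U)\le\delta$? How much smaller can the error be made by another predictor that uses the same estimate?

## III. Prediction Error Bounds

Consider the outputs that complete $b$ to a vector at a small angle from $\mathbf V$:
$$\mathcal E_\delta(\mathbf V,b)=\{y:\ \|Q_{\mathbf V}(b,y)\|\le\delta\|(b,y)\|\}.\tag{5}$$
For $\delta<\sigma(\mathbf V)$ this set is an ellipsoid, possibly a point or empty. Lemma 2 gives its center and shape.

**Theorem 1.** *Write $\sigma=\sin\phi$ and let $\delta=\sin\theta$, with $0\le\theta<\phi\le\pi/2$. Let $b$ be admissible and $y=\mathcal S(\mathbf U,b)$. Let $\hat{\mathbf U}$ range over subspaces of dimension $\dim\mathbf U$.*

*(i) The attainable predictions are*
$$\{\mathcal S(\hat{\mathbf U},b):\ d(\hat{\mathbf U},\mathbf U)\le\delta\}=\mathcal E_\delta(\mathbf U,b).\tag{6}$$

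*(ii) If $\operatorname{gap}(\hat{\mathbf U},\mathbf U)\le\delta$, and in particular if $d(\hat{\mathbf U},\mathbf U)\le\delta$, then*
$$\|\mathcal S(\hat{\mathbf U},b)-y\|\le\frac{\delta\,\|(b,y)\|}{\sin(\phi-\theta)}\le\big(\cot(\phi-\theta)-\cot\phi\big)\|b\|.\tag{7}$$

*(iii) There is an admissible unit query $b_0$ such that, for every $\delta<\sigma$, some $\hat{\mathbf U}$ with $d(\hat{\mathbf U},\mathbf U)\le\delta$ gives equality throughout (7). The error at $b_0$ is unbounded on the chordal ball of radius $\sigma$.*

Thus (7) is attained for every system, every horizon and every radius below $\sigma$. Since $\sin(\phi-\theta)\ge\sigma-\delta$, its right side is at most $\delta\|b\|/(\sigma(\sigma-\delta))$. Under the hypothesis of (4), this is at most $1.55\,\delta\|b\|/\gamma^2$, whereas the leading constant in (4) exceeds $9.15$. Letting $\delta\to0$ in (6) and Lemma 2 shows that the exact local Lipschitz constant at a given query is $\|(b,y)\|/\sigma$.

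Any further gain in the worst case requires a different predictor. Ours recovers a short behavior from all time windows of the estimate and then iterates it. Averaging over windows is borrowed from spatial smoothing in array processing [12], and chaining short predictions is a device of data-driven simulation [1].

Let $T\ge6T_{\rm ini}$, $\ell=3T_{\rm ini}+1$ and $N=L-\ell+1=T-2T_{\rm ini}$. For $0\le t<N$, let $J_t$ extract the samples $t,\dots,t+\ell-1$ of a signal of length $L$. Let $J$ extract the middle $T_{\rm ini}+1$ samples of a signal of length $\ell$.

**Definition 2.** The *averaged predictor* $\mathcal A(\hat{\mathbf U},b)$ is computed as follows, with ties broken arbitrarily.

1. Form $\hat\Sigma=N^{-1}\sum_tJ_tP_{\hat{\mathbf U}}J_t^\top$. Let $\hat{\mathbf X}$ be spanned by its $m\ell+n$ leading eigenvectors if $\dim\hat{\mathbf U}\le mL+n$, and by its $m\ell-n$ leading eigenvectors otherwise.
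2. Let $\hat{\mathbf W}$ be spanned by the $m(T_{\rm ini}+1)+n$ leading left singular vectors of $JP_{\hat{\mathbf X}}$.
3. Put $\hat\Psi=\hat WM_{\hat W}^\dagger$, using Definition 1 with horizon one. Let $\Omega$ delete the oldest sample. Starting from $\hat\xi_0=(u_{\rm ini},y_{\rm ini})$, use the future inputs $u_0,\dots,u_{T-1}$ to iterate
$$\hat\xi_{t+1}=\Omega\hat\Psi(\hat\xi_t,u_t)=:\hat F\hat\xi_t+\hat Gu_t.\tag{8}$$
Return the newest output of each of $\hat\xi_1,\dots,\hat\xi_T$.

Let $\rho$ be the spectral radius of $A$. If $\rho<1$, set $\nu=0$. Otherwise let $\nu$ be the size of the largest Jordan block whose eigenvalue has modulus $\rho$. Define
$$g_T=\begin{cases}1,&\rho<1,\\ T^\nu,&\rho=1,\\ T^{\nu-1}\rho^T,&\rho>1.\end{cases}\tag{9}$$

**Theorem 2.** *Let (2) be minimal. There are $c_0,c_1,c_2>0$ and $T_0\ge 6T_{\rm ini}$, depending only on the system and $T_{\rm ini}$, such that the following hold for all $T\ge T_0$.*

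*(i) The margin satisfies $c_1g_T\le1/\sigma\le c_2g_T$.*

*(ii) Let $\hat{\mathbf U}$ be any subspace with $|\dim\hat{\mathbf U}-\dim\mathbf U|\le c_0T$ and $d(\hat{\mathbf U},\mathbf U)\le c_0T^{1/2-\nu}$. Then, for every $b$,*
$$\|\mathcal A(\hat{\mathbf U},b)-\mathcal S(\mathbf U,b)\|\le c_2\,T^{\nu-1/2}g_T\,d(\hat{\mathbf U},\mathbf U)\,\|b\|.\tag{10}$$
*Moreover, $\mathcal A$ and $\mathcal S$ coincide on the restricted behavior of every minimal system of order $n$.*

*(iii) For every $0<\delta\le c_0T^{1/2-\nu}$ there are a minimal system of order $n$, with restricted behavior $\mathbf U'$, and a query $b\ne0$ admissible for both systems, such that $d(\mathbf U',\mathbf U)\le\delta$ and*
$$\|\mathcal S(\mathbf U',b)-\mathcal S(\mathbf U,b)\|\ge c_1\,T^{\nu-1/2}g_T\,\delta\,\|b\|.\tag{11}$$

The orders in $T$ compare as follows.

| | Lipschitz constant of $\mathcal S$ | Breakdown radius of $\mathcal S$ | Lipschitz constant of $\mathcal A$ | Guaranteed radius of $\mathcal A$ |
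|---|---|---|---|---|
| $\rho<1$ | $1$ | $1$ | $T^{-1/2}$ | $T^{1/2}$ |
| $\rho=1$ | $T^{2\nu}$ | $T^{-\nu}$ | $T^{2\nu-1/2}$ | $T^{1/2-\nu}$ |
| $\rho>1$ | $T^{2\nu-2}\rho^{2T}$ | $T^{1-\nu}\rho^{-T}$ | $T^{2\nu-3/2}\rho^{T}$ | $T^{1/2-\nu}$ |

Theorem 2 has three further consequences.

*Local minimax optimality.* Let $2\delta\le c_0T^{1/2-\nu}$. Suppose the plant is an unknown minimal system of order $n$ with behavior $\mathbf U'$ within distance $\delta$ of $\mathbf U$. Suppose the estimate has the correct dimension and lies within $\delta$ of $\mathbf U'$. Applying (10) to the estimate and to $\mathbf U'$ shows that $\mathcal A$ errs by at most $3c_2T^{\nu-1/2}g_T\delta\|b\|$. On the other hand, the estimate $\mathbf U$ is compatible with both plants in (iii). Any function of the estimate and the query therefore errs, on one of them, by at least half the right side of (11).

*LTI perturbations.* The problem posed in [5, Section II] takes $\hat{\mathbf U}$ to be the behavior of a second system of order $n$. When both systems are minimal, (ii) and (iii) show that the sensitivity of $\mathcal S$ itself to such perturbations has exact order $T^{\nu-1/2}g_T$.

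*Wrong dimension.* No bound of the form (10) holds for $\mathcal S$. Let $b$ be admissible with response $y\neq0$. The subspaces $\mathbf U\cap(b,0)^\perp$ and $\mathbf U+\operatorname{span}\{(0,y)\}$ are at distance zero from $\mathbf U$, and their dimensions are off by one. Both make $\mathcal S$ return $0$. For the first, $M^\top b=0$. The second contains $(b,0)$, which is the shortest completion of $b$.

### A. Geometry of the subspace predictor

**Lemma 1.** *Let $\sigma(\mathbf V)=\sin\psi$ with $0<\psi\le\pi/2$. Put $K=V_yM_V^\dagger$ and $\Gamma=I-V_yV_y^\top$.*

*(a) We have $\|Q_{\mathbf V}(0,e)\|^2=e^\top\Gamma e$, $\lambda_{\min}(\Gamma)=\sigma(\mathbf V)^2$ and $\Gamma^{-1}=I+KK^\top$. Hence $\sigma(\mathbf V)^{-2}=1+\|K\|^2$.*

*(b) If $(b,y)\in\mathbf V$, then $y=Kb$. For every $b$, $(b,Kb)=VM_V^\dagger b+r$, with $r$ orthogonal to both $\mathbf V$ and $\mathbf Y$.*

*(c) If $\operatorname{gap}(\mathbf V',\mathbf V)\le\sin\theta$ with $0\le\theta<\psi$, then $\sigma(\mathbf V')\ge\sin(\psi-\theta)$.*

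*(d) Every $z\ne0$ lies in some $\mathbf V'$ with $\dim\mathbf V'=\dim\mathbf V$ and $d(\mathbf V',\mathbf V)=\|Q_{\mathbf V}z\|/\|z\|$.*

*Proof.* Write $M=M_V$, so that $M^\top M+V_y^\top V_y=I$.

(a) The first identity is immediate, and the second follows from $\|V_y\|^2=1-\sigma(\mathbf V)^2$. The matrix inversion lemma gives $\Gamma^{-1}=I+V_y(M^\top M)^{-1}V_y^\top=I+KK^\top$.

(b) Use $M^\dagger M=I$, and take $r=((I-MM^\dagger)b,0)$.

(c) The angle $\psi$ is the smallest angle between nonzero vectors of $\mathbf V$ and $\mathbf Y$. Each nonzero vector of $\mathbf V'$ is within angle $\theta$ of a nonzero vector of $\mathbf V$. Apply the triangle inequality for angles.

(d) Choose a unit vector $v\in\mathbf V$ with $P_{\mathbf V}z=\|P_{\mathbf V}z\|v$. The orthogonal sum $\mathbf V'=(\mathbf V\cap v^\perp)\oplus\operatorname{span}\{z\}$ has the required properties. ∎

Part (c) is a finite-dimensional form of the arcsine inequality of robust control [13]. The inequality (7) likewise parallels closed-loop perturbation bounds in gap-type metrics [14].

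**Lemma 2.** *In the setting of Lemma 1, let $0\le\delta<\sigma(\mathbf V)$, $z=(b,Kb)$ and $\Gamma_\delta=\Gamma-\delta^2I\succ0$. Then*
$$\mathcal E_\delta(\mathbf V,b)=\{Kb+f_0+f:\ f^\top\Gamma_\delta f\le R\},\tag{12}$$
*where $f_0=\delta^2\Gamma_\delta^{-1}Kb$ and $R=\delta^2\|z\|^2+\delta^4(Kb)^\top\Gamma_\delta^{-1}Kb-\|r\|^2$.*

*Proof.* For $y=Kb+e$, Lemma 1(b) gives the orthogonal decomposition $Q_{\mathbf V}(b,y)=r+Q_{\mathbf V}(0,e)$. So (5) reads
$$\|r\|^2+e^\top\Gamma e\le\delta^2\big(\|z\|^2+2e^\top Kb+\|e\|^2\big).$$
Completing the square gives (12). ∎

Descriptions like (5) are classical for solutions of perturbed consistent linear equations [15]. The difficulty here is that, when $pT_{\rm ini}>n$, the query need not be consistent with $\hat{\mathbf U}$. The completed signal then lies outside $\hat{\mathbf U}$. The next lemma shows that the residual costs nothing.

**Lemma 3.** *Let $b$ be admissible, $\dim\hat{\mathbf U}=\dim\mathbf U$ and $d(\hat{\mathbf U},\mathbf U)\le\delta<\sigma$. Then $\mathcal S(\hat{\mathbf U},b)\in\mathcal E_\delta(\mathbf U,b)$.*

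*Proof.* We may assume $\delta>0$. Let $\theta,\phi$ be as in Theorem 1, and write $P=P_{\mathbf U}$, $Q=Q_{\mathbf U}$ and $\hat P=P_{\hat{\mathbf U}}$. Put $z=(b,\mathcal S(\hat{\mathbf U},b))$ and $v=Qz$. By Lemma 1(b) and (c),
$$z=\hat w+r,\qquad \hat w\in\hat{\mathbf U},\quad r\perp\hat{\mathbf U},\quad r\perp\mathbf Y.$$
It suffices to prove $\|v\|\le\delta\|\hat w\|$. This is clear if $r=0$.

Otherwise $\|Pr\|\le\delta\|r\|<\|r\|$, so we can define $s=Qr/\|Qr\|$ and $\tau=\|\hat Ps\|\le\delta$. The orthogonal projector $Q'=Q-ss^\top$ annihilates $r$. Hence
$$\|Q'v\|^2=\|Q'\hat w\|^2\le\|Q'\hat P\|_F^2\,\|\hat w\|^2\le(\delta^2-\tau^2)\|\hat w\|^2.$$

It remains to control the component of $v$ along $s$. Since $b$ is admissible, $v=Q\epsilon$ for some $\epsilon\in\mathbf Y$. Lemma 1(a) gives $\|P\epsilon\|\le\cot\phi\,\|v\|$. As $r\perp\epsilon$,
$$\|Qr\|\,|s^\top v|=|(Pr)^\top P\epsilon|\le\cot\phi\,\|Pr\|\,\|v\|.$$
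As $\hat Pr=0$ and $Pr\in\mathbf U$,
$$\tau\|Qr\|=\|\hat PPr\|\ge\cos\theta\,\|Pr\|.$$
Together these give $|s^\top v|\le\mu(\tau/\delta)\|v\|$, where $\mu=\tan\theta\cot\phi<1$. Since $\|v\|^2=\|Q'v\|^2+|s^\top v|^2$, we obtain
$$\Big(1-\frac{\mu^2\tau^2}{\delta^2}\Big)\|v\|^2\le(\delta^2-\tau^2)\|\hat w\|^2\le\Big(1-\frac{\mu^2\tau^2}{\delta^2}\Big)\delta^2\|\hat w\|^2.$$
The common factor is positive and can be cancelled. ∎

### B. Proof of Theorem 1

(i) Lemma 3 gives one inclusion. Conversely, let $y'\in\mathcal E_\delta(\mathbf U,b)$. If $(b,y')=0$, take $\hat{\mathbf U}=\mathbf U$. Otherwise Lemma 1(d) gives $\hat{\mathbf U}\ni(b,y')$ with $d(\hat{\mathbf U},\mathbf U)\le\delta$. Its margin is positive by Lemma 1(c), so it predicts $y'$.

(ii) Let $\hat K$ be the matrix of $\mathcal S(\hat{\mathbf U},\cdot)$. By Lemma 1, the matrix $[\hat K\ \ {-I}]$ vanishes on $\hat{\mathbf U}$ and has norm $1/\sigma(\hat{\mathbf U})\le1/\sin(\phi-\theta)$. The first inequality follows from
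$$\hat Kb-y=[\hat K\ \ {-I}]\,Q_{\hat{\mathbf U}}(b,y),\qquad\|Q_{\hat{\mathbf U}}(b,y)\|\le\delta\|(b,y)\|.$$
The second follows from $\|(b,y)\|\le\|b\|/\sin\phi$ and the identity
$$\cot(\phi-\theta)-\cot\phi=\frac{\sin\theta}{\sin\phi\,\sin(\phi-\theta)}.$$

(iii) By the definition of $\sigma$, there are unit vectors $b_0,y_0$ with $(\sin\phi\,b_0,\cos\phi\,y_0)\in\mathbf U$. So $b_0$ is admissible, with response $\cot\phi\,y_0$. The vector $(b_0,\cot(\phi-\theta)y_0)$ makes the angle $\theta$ with this element of $\mathbf U$. By (i), $\cot(\phi-\theta)y_0$ is an attainable prediction. It gives equality in (7), and it diverges as $\theta\uparrow\phi$. ∎

### C. Recovering a short behavior

In this subsection and the next two, (2) is minimal and $T\ge6T_{\rm ini}$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on the system and $T_{\rm ini}$. We use a form of Wedin's $\sin\Theta$ theorem [16].

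**Lemma 4.** *Let $X$ have rank $j$ and nonzero singular values at least $s>0$. Let $\|\hat X-X\|\le s/2$. If $\mathbf V$ is spanned by $j$ leading left singular vectors of $\hat X$, then $\operatorname{gap}(\mathbf V,\operatorname{im}X)\le2\|Q_{\operatorname{im}X}\hat X\|/s$.*

*Proof.* Write $V=\hat XV'S^{-1}$, where $V'$ and $S$ hold the corresponding right singular vectors and singular values. Weyl's inequality gives $\|S^{-1}\|\le2/s$. Multiply on the left by $Q_{\operatorname{im}X}$. ∎

**Lemma 5.** *Put $d=d(\hat{\mathbf U},\mathbf U)$ and $h=|\dim\hat{\mathbf U}-\dim\mathbf U|$. There is $c>0$, independent of $T$, such that $d^2+h\le cT$ implies*
$$\operatorname{gap}(\hat{\mathbf W},\mathcal B_{T_{\rm ini}+1})\lesssim d/\sqrt T.$$

*Proof.* Let $P,Q$ and $\hat P,\hat Q$ be the projectors of $\mathbf U$ and $\hat{\mathbf U}$. Define $\operatorname{av}(E)=N^{-1}\sum_tJ_tEJ_t^\top$. Each entry of $E$ occurs in at most $\ell$ windows, so convexity gives
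$$\|\operatorname{av}(E)\|^2\le\frac1N\sum_t\|J_tEJ_t^\top\|_F^2\le\frac\ell N\|E\|_F^2.\tag{13}$$
Put $\Sigma=\operatorname{av}(P)$, so that $I-\Sigma=\operatorname{av}(Q)$. By (1) and (13), $\|\hat\Sigma-\Sigma\|^2\le\ell(2d^2+h)/N$. This is as small as we wish when $c$ is small.

*Step 1: $\Sigma$ has image $\mathcal B_\ell$, and its nonzero eigenvalues are $\gtrsim1$.* Time invariance gives $J_t\mathbf U\subseteq\mathcal B_\ell$, so $\operatorname{im}\Sigma\subseteq\mathcal B_\ell$.

Take $\omega\in\mathcal B_\ell$. By observability, its initial and final states are linear functions of $\omega$. Steer from zero to the initial state in $n$ steps, and from the final state to zero in $n$ steps. This extends $\omega$ to a finitely supported trajectory on $\mathbb Z$ of norm $\lesssim\|\omega\|$. Shifting and restricting it gives, for each $t$, some $w\in\mathbf U$ with $J_tw=\omega$ and $\|w\|\lesssim\|\omega\|$. Then
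$$\|\omega\|^2=w^\top PJ_t^\top\omega\lesssim\|\omega\|\,\|PJ_t^\top\omega\|.$$
Squaring and averaging gives $\omega^\top\Sigma\omega\gtrsim\|\omega\|^2$.

*Step 2: the kernel of $I-\Sigma$.* Let $\mathbf Z\subseteq\mathcal B_\ell$ consist of the trajectories with $x(0)=x(\ell)=0$. By controllability, $\dim\mathbf Z=m\ell-n$. We claim that $I-\Sigma$ has kernel $\mathbf Z$ and nonzero eigenvalues $\gtrsim1$.

Elements of $\mathbf Z$ remain trajectories when padded with zeros. Hence $QJ_t^\top P_{\mathbf Z}=0$, and $\mathbf Z$ lies in the kernel.

For any signal $\zeta$ of length $\ell$, let $\zeta^0$ be $\zeta$ padded with $n$ zero samples on each side. If $\zeta^0\in\mathcal B_{\ell+2n}$, observability forces the state to vanish on both pads, so $\zeta\in\mathbf Z$. It follows that $\operatorname{dist}(\zeta^0,\mathcal B_{\ell+2n})\gtrsim\|\zeta\|$ on the fixed finite-dimensional space $\mathbf Z^\perp$. For $n\le t<N-n$, restriction to the padded window shows that $\|QJ_t^\top\zeta\|$ is at least this distance. These indices make up at least half of all windows. Thus $\zeta^\top(I-\Sigma)\zeta\gtrsim\|\zeta\|^2$ on $\mathbf Z^\perp$.

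*Step 3: the first truncation.* Suppose $\dim\hat{\mathbf U}\le\dim\mathbf U$, and set $\mathbf X=\mathcal B_\ell$. Here $d=\|Q\hat P\|_F$. Since $Q_{\mathbf X}J_tP=0$,
$$\|Q_{\mathbf X}\hat\Sigma\|=\|Q_{\mathbf X}\operatorname{av}(Q\hat P)\|\le\sqrt{\ell/N}\,d.$$
Apply Lemma 4 to $\Sigma$ and $\hat\Sigma$.

Suppose instead that $\dim\hat{\mathbf U}>\dim\mathbf U$, and set $\mathbf X=\mathbf Z$. Here $d=\|P\hat Q\|_F$. Since $P_{\mathbf X}J_tQ=0$,
$$\|P_{\mathbf X}(I-\hat\Sigma)\|=\|P_{\mathbf X}\operatorname{av}(P\hat Q)\|\le\sqrt{\ell/N}\,d.$$
Apply Lemma 4 to the positive semidefinite matrices $I-\Sigma$ and $I-\hat\Sigma$, and pass to orthogonal complements.

In both cases $\|P_{\hat{\mathbf X}}-P_{\mathbf X}\|\lesssim d/\sqrt T$.

*Step 4: the second truncation.* There are $T_{\rm ini}\ge n$ samples on each side of the middle window. The steering argument of Step 1 therefore gives $J\mathbf Z=J\mathcal B_\ell=\mathcal B_{T_{\rm ini}+1}$. So $JP_{\mathbf X}$ is one of two fixed matrices with this image. Lemma 4, applied to $JP_{\mathbf X}$ and $JP_{\hat{\mathbf X}}$, finishes the proof. ∎

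The same argument finds $n$ when a bound $\delta\ge d$ is known. Put $\bar h=|\dim\hat{\mathbf U}-mL|+T_{\rm ini}\ge h$. If $(\delta^2+\bar h)/T$ is small enough, Step 1 and Weyl's inequality show that exactly $m\ell+n$ eigenvalues of $\hat\Sigma$ exceed $(\ell(2\delta^2+\bar h)/N)^{1/2}$.

### D. Growth over the horizon

Set $a_t=(t+1)^{-2}$ if $\rho<1$, and $a_t=(t+1)^{\nu-1}\rho^t$ otherwise. The Jordan form gives $\|A^t\|\lesssim a_t$. We also have $a_t\le4a_{t+1}$ and $\sum_{t\le T}a_t\lesssim g_T$. Finally,
$$\sum_{j=0}^ta_ja_{t-j}\lesssim T^\nu a_t\qquad(t\le T).$$
For $\rho\ge1$ this holds because each term is at most $(t+1)^{\nu-1}a_t$. For $\rho<1$, splitting the sum at $t/2$ bounds it by $8a_t\sum_ja_j$.

For a matrix power series $X(\lambda)=\sum_tX_t\lambda^t$, put $|X|=\max_{t\le T}\|X_t\|/a_t$. Let $\mathcal T(X)$ be the block lower triangular Toeplitz matrix with first block column $X_0,\dots,X_{T-1}$. The inequalities above give
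$$|XY|\lesssim T^\nu|X||Y|,\qquad|\lambda X|\le4|X|,\qquad\|\mathcal T(X)\|\le\sum_{t\le T}\|X_t\|\lesssim g_T|X|.\tag{14}$$

**Lemma 6.** *Let $|X|\lesssim1$ and $X'=X+X\Delta X'$. Here $\Delta$ is a constant matrix of norm at most $\varepsilon$, or $\lambda$ times such a matrix. If $\varepsilon T^\nu$ is below a sufficiently small constant, then $|X'-X|\lesssim\varepsilon T^\nu$.*

*Proof.* By (14), $|X'-X|\lesssim\varepsilon T^\nu(|X|+|X'-X|)$. The last term can be absorbed into the left side. ∎

**Lemma 7.** *Let $\rho\ge1$, and let $X$ be a rational matrix function without poles in $|\lambda|<1/\rho$. Let $j\ge1$ be the highest order of its poles on $|\lambda|=1/\rho$. Then there is $c_X>0$ such that $\|\mathcal T(X)\|\ge c_XT^{j-\nu}g_T$ for all large $T$.*

*Proof.* Partial fractions give
$$X_t=t^{j-1}\rho^t\Big(\sum_{i=1}^kN_i\omega_i^t+o(1)\Big),$$
with distinct $\omega_i$ of modulus one and $N_1\ne0$.

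Let $\rho>1$. The Vandermonde matrix of the $\omega_i$ is invertible. So among any $k$ consecutive values of $t$, one makes $\|\sum_iN_i\omega_i^t\|$ at least a fixed positive constant. Hence, for large $T$, one of $X_{T-k},\dots,X_{T-1}$ has norm at least $c_XT^{j-1}\rho^T$.

Let $\rho=1$, and take the unit vector $v=T^{-1/2}(\omega_1^t)_{0\le t<T}$. Then
$$(v\otimes I)^*\mathcal T(X)(v\otimes I)=\sum_{t<T}\Big(1-\frac tT\Big)\omega_1^{-t}X_t=\frac{T^j}{j(j+1)}N_1+o(T^j),$$
because summation by parts bounds the terms with $i\ne1$ by $O(T^{j-1})$. ∎

### E. Proof of Theorem 2

*Agreement on behaviors.* For $\hat{\mathbf U}=\mathbf U$, Lemma 5 gives $\hat{\mathbf W}=\mathbf W:=\mathcal B_{T_{\rm ini}+1}$. Write $\Psi,F,G,\xi_t$ for the corresponding quantities in (8).

The matrix $M_W$ is injective, with image $\mathcal B_{T_{\rm ini}}\times\mathbb R^m$. So $\Psi$ projects the past window orthogonally onto $\mathcal B_{T_{\rm ini}}$ and appends the given input and the resulting output. Similarly, $M_U$ is injective with image $\mathcal B_{T_{\rm ini}}\times\mathbb R^{mT}$, up to the ordering of coordinates. Both $\mathcal A(\mathbf U,b)$ and $\mathcal S(\mathbf U,b)$ are therefore the response to $u$ that follows the projected past. This argument applies to every minimal system of order $n$, which proves the last claim of (ii).

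It also shows that $F^t\xi$, for $t\ge1$, is the window starting at time $t$ of a trajectory of (2) with zero future input. Hence $\|F^t\|\lesssim a_t$.

*Proof of (10).* The matrix $XM_X^\dagger$ is the same for all bases $X$ of a subspace with positive margin. It is a smooth function of $X$ near $W$, because $M_W$ is injective. By Lemma 5, $P_{\hat{\mathbf W}}W$ is a basis of $\hat{\mathbf W}$ within $\lesssim d/\sqrt T$ of $W$, provided $c_0$ is small. Therefore
$$\varepsilon:=\|\hat\Psi-\Psi\|\lesssim d/\sqrt T,\qquad\varepsilon T^\nu\lesssim c_0.$$

The series $X=(I-\lambda F)^{-1}$ and $X'=(I-\lambda\hat F)^{-1}$ satisfy $X'=X+X\lambda(\hat F-F)X'$. Lemma 6 and $\|\hat G-G\|\le\varepsilon$ give
$$\|\hat F^t-F^t\|+\|\hat F^t\hat G-F^tG\|\lesssim\varepsilon T^\nu a_t\qquad(t\le T).$$
Solving (8), we have
$$\hat\xi_t-\xi_t=(\hat F^t-F^t)\xi_0+\sum_{j<t}(\hat F^j\hat G-F^jG)u_{t-1-j}.$$
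By (14), the vector that stacks these differences for $1\le t\le T$ has norm $\lesssim\varepsilon T^\nu g_T\|b\|$. The prediction error is a subvector of it, so (10) follows.

*Proof of (i).* Let $K$ be the matrix of $\mathcal S(\mathbf U,\cdot)$. The unperturbed recursion and (14) give $\|K\|\lesssim g_T$. So $1/\sigma\lesssim g_T$ by Lemma 1(a). For $\rho<1$ the lower bound is simply $1/\sigma\ge1$.

Let $\rho\ge1$, and let $H(\lambda)=D+\lambda C(I-\lambda A)^{-1}B$ be the transfer function. Each $CA^i(I-\lambda A)^{-1}A^jB$ equals $\lambda^{-i-j-1}$ times the difference of $H$ and a polynomial. The observability and controllability matrices have rank $n$. It follows that $H$ and $(I-\lambda A)^{-1}$ have the same finite poles, with the same orders. Thus Lemma 7 applies to $H$ with $j=\nu$. A query with zero past has response $\mathcal T(H)u$, so
$$1/\sigma\ge\|K\|\ge\|\mathcal T(H)\|\gtrsim g_T.$$

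*Proof of (iii).* If $\rho\ge1$, choose an entry $H_{ij}$ of the transfer function with a pole of order $\nu$ on $|\lambda|=1/\rho$. If $\rho<1$, choose any nonzero entry; one exists by minimality. Let $E\in\mathbb R^{m\times p}$ have a one in position $(j,i)$ and zeros elsewhere. Then $(HEH)_{ij}=H_{ij}^2$, and for large $T$,
$$\|\mathcal T(HEH)\|\gtrsim T^\nu g_T.\tag{15}$$
For $\rho\ge1$ this is Lemma 7 with pole order $2\nu$. For $\rho<1$ it holds because $HEH$ has a nonzero coefficient.

Put $\varepsilon=\delta/\sqrt L$, so that $\varepsilon T^\nu\le c_0$. Apply the output feedback $u=u'+\varepsilon Ey$. For small $c_0$ we have $\varepsilon\|D\|<1$, so the loop is well posed. Static output feedback preserves controllability and observability, so the system from $u'$ to $y$ is minimal of order $n$.

Its behavior is $\mathbf U'=(I-\varepsilon\Xi)\mathbf U$, where $\Xi$ maps each of the $L$ samples $(u,y)$ to $(Ey,0)$. Consequently
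$$d(\mathbf U',\mathbf U)=\|Q_{\mathbf U'}U\|_F=\varepsilon\|Q_{\mathbf U'}\Xi U\|_F\le\varepsilon\sqrt L=\delta.$$

Its transfer function satisfies $H'=H+\varepsilon HEH'$, which we rewrite as
$$H'-H=\varepsilon HEH+\varepsilon HE(H'-H).$$
By Lemma 6 and (14), the Toeplitz matrix of the last term has norm $\lesssim(\varepsilon T^\nu)^2g_T$. For small $c_0$, (15) therefore gives
$$\|\mathcal T(H'-H)\|\gtrsim\varepsilon T^\nu g_T\gtrsim T^{\nu-1/2}g_T\,\delta.$$
Take the query with zero past whose future input is a leading right singular vector of $\mathcal T(H'-H)$. It is admissible for both systems and satisfies (11). ∎

### F. Data-dependent prediction error bound

We return to observable systems and arbitrary horizons. In the next result, the bounds involve only the estimate, the query and the radius $\delta$.

**Theorem 3.** *Let $\hat{\mathbf U}$ have any dimension, and suppose that $\operatorname{gap}(\mathbf U,\hat{\mathbf U})\le\delta<\hat\sigma:=\sigma(\hat{\mathbf U})$. Let $b$ be admissible, $y=\mathcal S(\mathbf U,b)$ and $\hat y=\mathcal S(\hat{\mathbf U},b)$. Then $y\in\mathcal E_\delta(\hat{\mathbf U},b)$. With $\kappa=\delta/\hat\sigma$ and $Z=[I_p\ 0\ \cdots\ 0]$, the one-step error satisfies*
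$$\|Z(y-\hat y)\|\le\frac1{1-\kappa^2}\Big(\frac{(1+\kappa)\|Z\hat U_y\|}{\hat\sigma^2}+\frac1{\hat\sigma}\Big)\delta\,\|b\|.\tag{16}$$

*Proof.* The inclusion holds because $(b,y)\in\mathbf U$. Use Lemma 2 with $\mathbf V=\hat{\mathbf U}$ to write $y-\hat y=f_0+f$, and put $\hat M=M_{\hat U}$.

Lemma 1(a) gives $\Gamma_\delta\succeq(1-\kappa^2)\Gamma$ and $R\le\delta^2\|z\|^2/(1-\kappa^2)$. It also gives $\|Z\Gamma^{-1}Z^\top\|\le1+\|Z\hat U_y\|^2/\hat\sigma^2$. Hence
$$\|Zf\|\le\big(R\,\|Z\Gamma_\delta^{-1}Z^\top\|\big)^{1/2}\le\frac{\delta\|z\|}{1-\kappa^2}\Big(1+\frac{\|Z\hat U_y\|}{\hat\sigma}\Big).$$

Next, $\Gamma_\delta^{-1}\hat U_y=\hat U_y(\hat M^\top\hat M-\delta^2I)^{-1}$, and $\|\hat M^\dagger b\|\le\|z\|$ by Lemma 1(b). Hence
$$\|Zf_0\|\le\frac{\delta\|z\|}{1-\kappa^2}\cdot\frac{\kappa\|Z\hat U_y\|}{\hat\sigma}.$$
Add the two bounds and use $\|z\|\le\|b\|/\hat\sigma$. ∎

The one-step bound [5, Theorem 2] assumes equal dimensions and $d(\hat{\mathbf U},\mathbf U)\le\hat\sigma/(2\sqrt2)$. It has the same two terms as (16), with coefficients about $9.15$ and $1.41$. Under that hypothesis, the coefficients in (16) are at most $1.55$ and $1.15$. By Lemma 1(d), the ellipsoid cannot be reduced if the truth may be any subspace in the chordal ball of radius $\delta$ about $\hat{\mathbf U}$.

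## IV. Numerical Example

Take $x(t+1)=ax(t)+u(t)$, $y(t)=x(t)$ and $T_{\rm ini}=1$. The values below are evaluations of the formulas; no simulation is involved.

For $a=0$ we have $\gamma=\sigma=1/\sqrt2$ at every horizon. The bound (4) is about $20.31\,\delta\|b\|$ and applies for $\delta\le1/4$. By Theorem 1, the exact worst-case error over unit queries is $2\delta/(\sqrt{1-\delta^2}-\delta)$ for $\delta<1/\sqrt2$.

| $\delta$ | 0.01 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|
| Bound (4) | 0.203 | 2.03 | 5.08 | does not apply |
| Exact worst case | 0.0202 | 0.223 | 0.696 | 2.73 |

For $a=2$, the free response gives $\sigma\le2^{-T}$. At $T=20$, the local Lipschitz constant of $\mathcal S$ over unit queries exceeds $10^{12}$, and its error is unbounded on a ball of radius $10^{-6}$. As $T$ grows, this constant has order $4^T$. The constant of $\mathcal A$ has order $\sqrt T\,2^T$ and is valid on a ball whose radius has order $T^{-1/2}$.

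## V. Conclusion

For estimates of the correct dimension and admissible queries, we determined exactly how the subspace predictor responds to chordal perturbations, up to the radius at which it breaks down. For minimal systems and long horizons, averaging over time windows attains the optimal order of sensitivity and tolerates errors in the dimension. The constants in Theorem 2 depend on the system and were not optimized. Certifying them from data, and treating noise in the query, remain open here.

## References

[1] I. Markovsky and P. Rapisarda, "Data-driven simulation and control," *Int. J. Control*, vol. 81, no. 12, pp. 1946–1959, 2008.

[2] A. Sasfi, A. Padoan, I. Markovsky, and F. Dörfler, "GREAT: Grassmannian REcursive Algorithm for Tracking & online system identification," arXiv:2412.09052.

[3] A. Padoan, J. Coulson, H. J. van Waarde, J. Lygeros, and F. Dörfler, "Behavioral uncertainty quantification for data-driven control," in *Proc. IEEE CDC*, 2022, pp. 4726–4731.

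[4] A. Padoan and J. Coulson, "Distances between finite-horizon linear behaviors," *IEEE Control Syst. Lett.*, vol. 9, pp. 1772–1777, 2025.

[5] D. Jin and J. Coulson, "On the sensitivity of the subspace predictor to behavioral perturbations," arXiv:2603.17256.

[6] F. Kaviani, I. Markovsky, and H. R. Ossareh, "Uncertainty quantification of data-driven output predictors in the output error setting," arXiv:2404.15098.

[7] C. De Persis and P. Tesi, "Machines that predict trajectories from templates," arXiv:2607.11551.

[8] A. Sasfi, J. Eising, and F. Dörfler, "Soft projections for robust data-driven control," arXiv:2604.00900.

[9] S. Bharadwaj, B. Mishra, C. Mostajeran, A. Padoan, J. Coulson, and R. N. Banavar, "Robust least-squares optimization for data-driven predictive control: A geometric approach," arXiv:2511.09242.

[10] A. Somalwar, B. D. Lee, G. J. Pappas, and N. Matni, "Statistical efficiency of single- and multi-step models for forecasting and control," arXiv:2603.23465.

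[11] K. Ye and L.-H. Lim, "Schubert varieties and distances between subspaces of different dimensions," *SIAM J. Matrix Anal. Appl.*, vol. 37, no. 3, pp. 1176–1197, 2016.

[12] T.-J. Shan, M. Wax, and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, no. 4, pp. 806–811, 1985.

[13] L. Qiu and E. J. Davison, "Feedback stability under simultaneous gap metric uncertainties in plant and controller," *Syst. Control Lett.*, vol. 18, no. 1, pp. 9–22, 1992.

[14] G. Vinnicombe, "Frequency domain uncertainty and the graph topology," *IEEE Trans. Autom. Control*, vol. 38, no. 9, pp. 1371–1383, 1993.

[15] J. L. Rigal and J. Gaches, "On the compatibility of a given solution with the data of a linear system," *J. ACM*, vol. 14, no. 3, pp. 543–548, 1967.

[16] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, vol. 12, pp. 99–111, 1972.
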